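\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\N{\mathbb{N}}
\def\bbe{\mathbb{E}}
\def\bbp{\mathbb{P}}
\def\scrp{\mathscr{P}}
\def\scrm{\mathscr{M}}
\def\scra{\mathscr{A}}
\def\scrb{\mathscr{B}}
\def\scrk{\mathscr{K}}
\def\dos{\mathcal{N}}
\def\m{\mathfrak{m}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\wh{\widehat}
\def\dist{\operatorname{dist}}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf Non-Hermitian tridiagonal and band random matrices:\\[2mm]
large deviations of the complex spectrum}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

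\begin{quote}
{\small{\bf Abstract.}
We prove a large deviation principle, with speed $n$, for the empirical distribution of the complex eigenvalues of a non-Hermitian tridiagonal matrix with i.i.d.\ rows. We assume that the law of a row has no atoms, and that the entries and the inverses of the off-diagonal entries have a moment of some positive order. The rate of a measure is the least specific relative entropy of a stationary process having that measure as its density of states. The result extends to band matrices of any fixed width under a non-degeneracy condition, which holds for independent atomless entries. It also extends, with a modified rate function, to independent rows of polynomial growth whose rescaled laws converge to such a law. The condition on atoms cannot be dropped: the eigenvalue distribution of the Feinberg--Zee random sign matrix satisfies no large deviation principle with speed $n$.}
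\end{quote}

\section{Introduction}

Fix integers $r,s\geq1$, and let $X_i=(X_{i,-r},\dots,X_{i,s})$, $i\geq 1$, be independent random vectors in $\C^{r+s+1}$. We study the $n\times n$ band matrix
\begin{align}\label{Q}
Q_n(i,j)=\begin{cases}X_{i,j-i},&-r\leq j-i\leq s,\\0,&\text{otherwise.}\end{cases}
\end{align}
For $r=s=1$ this is the general tridiagonal matrix with independent rows. Examples are the complex Anderson and Hatano--Nelson models with open boundary conditions \cite{GK05}, the hopping models of Feinberg and Zee \cite{FZ99}, and the non-Hermitian $\beta$-ensembles \cite{MT23,AMPT26}. In the last example $X_i$ grows like a power $i^\alpha$. Our object is the empirical spectral distribution
\[
\mu_n=\frac1n\sum_{j=1}^n\delta_{\lambda_j},
\]
where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $n^{-\alpha}Q_n$.

For tridiagonal matrices with bounded real i.i.d.\ rows, Zhang \cite{Z15} proved a large deviation principle (LDP) for each normalized trace $\frac1n\operatorname{Tr}Q_n^k$, by viewing it as an additive functional of the rows. Deviations for $\alpha>0$ were left open there. Guionnet and Memin \cite{GM22} proved the LDP for $\mu_n$ itself for real symmetric tridiagonal matrices with independent entries, and also treated Gaussian and $\chi$ entries with a profile. They cut the matrix into independent blocks, which is harmless by eigenvalue interlacing.

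Neither argument applies to a complex spectrum. The traces see only the moments $\int z^kd\mu_n$, which do not distinguish the uniform law on a disc from the point mass at its centre. There is no interlacing, and changing one entry can move all the eigenvalues. The LDP of Ben Arous and Zeitouni \cite{BZ98} for non-Hermitian Gaussian matrices starts from an explicit joint density, which is not available here. The work on $\mu_n$ for non-normal matrices of the form \eqref{Q} that we know of concerns typical behaviour. Goldsheid and Khoruzhenko \cite{GK05} proved convergence and the Thouless formula for tridiagonal matrices with i.i.d.\ rows. See \cite{GS26} for perturbed twisted Toeplitz matrices and \cite{H25} for growing bandwidth.

We prove the LDP for $\mu_n$ under the moment condition of \cite{GK05} and a non-degeneracy condition on the law of a row, see $(H.1)$ and $(H.2)$ below. For tridiagonal matrices the second condition says only that this law has no atoms. No density or modulus of continuity is required. For $\alpha=0$ the rate function is
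\[
I_0(\mu)=\inf\{h(P):\ P\text{ is stationary with density of states }\mu\},
\]
where $h$ is the specific relative entropy. We also obtain the LDP for $\alpha>0$ when $i^{-\alpha}X_i$ has a limit law of the same kind. On the other hand, for the random sign model every trace satisfies an LDP by \cite{Z15}, but $\mu_n$ satisfies none with speed $n$.

The main step is a substitute for interlacing, Theorem \ref{THM-LOC}: outside an event of superexponentially small probability, $\mu_n$ is close to an additive functional of the rows. As in \cite{GK05}, we work with $\log|\det(z-Q_n)|$ and transfer matrices. We must exclude cancellation between consecutive blocks of transfer matrices. At a single $z$ a cancellation may have only exponential cost, so estimates at a fixed $z$ are insufficient. But it affects $\mu_n$ only if it occurs on a set of $z$ of positive area. We take several independent copies of a block and show that such a cancellation makes their transfer matrices almost linearly dependent as polynomials in $z$. Expanding at $z=\infty$ turns this into an unlikely constraint on the rows at the two ends of the block. We remove these rows and repeat, which yields a number of constraints proportional to the length of the block.

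Section \ref{PRE} introduces the transfer matrices. Section \ref{LDP} contains the main results, their proofs and applications. Section \ref{ATOM} treats the random sign model, and Section \ref{DIS} lists what remains open. Two algebraic lemmas are proved in the Appendix.

\medskip
{\it Notations.} $\scrp(\mathscr X)$ is the space of probability measures on $\mathscr X$ with the weak topology, and $\mu(\vp)=\int\vp\,d\mu$. Test functions are real. We write $\|\cdot\|$ for the Euclidean or Hilbert--Schmidt norm, and $\|F\|_c$ for the largest modulus of a coefficient of a polynomial $F$. Intervals of indices consist of integers, and $|J|$ is the cardinality of $J$.

\section{Preliminaries}\label{PRE}

We allow some diagonals to be deterministic. Fix a set $\scrk\subset\{-r,\dots,s\}$ containing $0$, and constants $c_k$ for $k\notin\scrk$. Set
\[
L=\{x\in\C^{r+s+1}:\ x_k=c_k\text{ for all }k\notin\scrk\},
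\]
and let $\bar L$ be the linear span of $L$. Let $\iota$ be the vector with coordinate $1$ at $k=0$ and $0$ elsewhere, so that $L+\iota=L$. The weight of a row $x$ is
\[
w(x)=1+\log^+\|x\|+\log^+|x_{-r}|^{-1}+\log^+|x_s|^{-1}.
\]
For a word $\x=(x_1,\dots,x_k)\in\bar L^k$, let $Q(\x)$ be the $k\times k$ matrix \eqref{Q} with these rows. Let $\mu(\x)$ be its empirical spectral distribution, and put $D(\x;z)=\det(z-Q(\x))$.

Fix a disc $\D=\{|z|\leq R\}$ with $R\geq1$, and let $\m$ be the area measure on $\D$, normalized to have mass one. Constants $C$ may depend on $R$ and on the model.

\begin{lemma}\label{LEM-T}
There are an integer $N$ and a linear map $G$ from $\bar L$ to the $N\times N$ matrices with the following properties. Let $e$ be the first basis vector of $\C^N$, and put
\[
E=G(\iota),\qquad T(x;z)=zE-G(x),\qquad T(\x;z)=T(x_1;z)\cdots T(x_k;z).
\]
\begin{enumerate}
\item[(a)] $D(\x;z)=e^tT(\x;z)e$. Moreover $Ee=e$, $e^tE=e^t$ and $E^s=ee^t$.
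\item[(b)] If $w(x)<\infty$, then $\det T(x;z)$ is nonzero and independent of $z$, and $\|T(x;z)^{\pm1}\|\leq\exp(Cw(x))$ on $\D$.
\item[(c)] The unital algebra $\scra$ generated by $G(\bar L)$ satisfies $\scra e=\C^N$ and $e^t\scra=(\C^N)^*$.
\item[(d)] If $r=s=1$ and $L=\C^3$, then
$T((a,d,b);z)=\begin{pmatrix}z-d&-b\\a&0\end{pmatrix}$.
\end{enumerate}
\end{lemma}

The construction is standard and is given in the Appendix.

We need two classical estimates of Cartan--Remez type. The functions $\log|z-\lambda|-\log(1+|\lambda|)$, $\lambda\in\C$, are bounded in $L^2(\m)$. If $F=c\prod_j(z-\lambda_j)$, then $\|F\|_c\leq|c|\prod_j(1+|\lambda_j|)$. Integrating $\log|F|$ over a set $Z\subset\D$ and using the Cauchy--Schwarz inequality, we get
\begin{align}
\|F\|_c&\leq\exp\big(C\,\m(Z)^{-1/2}\deg F\big)\,\sup_Z|F|
&&\text{if }\m(Z)>0,\label{remez}\\
-\int_Z\log|F|\,d\m&\leq C\,\m(Z)^{1/2}\deg F
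&&\text{if $F$ is monic.}\label{cartan}
\end{align}

For a nonzero polynomial $U$ with scalar, vector or matrix values, $\log\|U\|$ is subharmonic, and $\frac1{2\pi}\Delta\log\|U\|$ is a positive measure of mass $\deg U$. In the scalar case it counts the zeros. Thus, for $\x\in\bar L^\ell$,
\begin{align}\label{rho}
\rho(\x)=\frac1{2\pi\ell}\,\Delta\log\|T(\x;\cdot)\|
\end{align}
is a probability measure. It depends continuously on $\x$. Indeed, since $\|T\|\geq|D|$, the functions $\log\|T(\x;\cdot)\|$ are bounded in $L^2$ on each disc when $\x$ is bounded, and they converge almost everywhere when $\x$ converges. Finally, $T(\sigma\x;\sigma z)=\sigma^\ell T(\x;z)$ gives
\begin{align}\label{scale}
\rho(\sigma\x)(\vp)=\rho(\x)\big(\vp(\sigma\,\cdot)\big),\qquad\sigma>0.
\end{align}

\section{Large deviations}\label{LDP}

\subsection{Main results}

Let $\alpha\geq0$ and $\xi_i=i^{-\alpha}X_i$. Our assumptions are the following.
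\begin{enumerate}
\item[(H.1)] The vectors $\xi_i$ are independent, take values in $L$, and converge in distribution to a law $\nu$. For some $\beta_0>0$,
\[
\sup_i\bbe\big(\|\xi_i\|^{\beta_0}+|\xi_{i,-r}|^{-\beta_0}+|\xi_{i,s}|^{-\beta_0}\big)<\infty.
\]
\item[(H.2)] One of the following holds.

$(i)$ $r=s=1$, $L=\C^3$, and $\nu$ has no atoms.

$(ii)$ The zero set of every nonzero complex polynomial in the coordinates $(x_k)_{k\in\scrk}$ has $\nu$-measure zero.
\end{enumerate}

\begin{remark}
The basic case is that of i.i.d.\ rows with law $\nu$ and $\alpha=0$. In $(i)$ the entries of a row may depend on each other arbitrarily, and two of them may be constant. Condition $(ii)$ holds if the coordinates in $\scrk$ are independent and atomless, or have a joint density on $\mathbb R^{\scrk}$ or $\C^{\scrk}$. By Fatou's lemma, $\nu$ inherits the moment bound in $(H.1)$.
\end{remark}

We say that $\{\mu_n\}$ satisfies the $LDP(n,I)$ if $I$ has compact level sets and, for every Borel set $\Gamma$,
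\[
-\inf_{\Gamma^o}I\leq\liminf_n\frac1n\log\bbp(\mu_n\in\Gamma)
\leq\limsup_n\frac1n\log\bbp(\mu_n\in\Gamma)\leq-\inf_{\overline\Gamma}I.
\]
Let $\omega=(\omega_1,\omega_2,\dots)$ denote a point of $L^\N$. For a stationary $P\in\scrp(L^\N)$ with $k$-dimensional marginals $P_k$, set
\[
h(P)=\lim_{k\to\infty}\frac1kH(P_k|\nu^{\otimes k})=\sup_k\frac1kH(P_k|\nu^{\otimes k}),
\]
where $H$ is the relative entropy. Set $h(P)=\infty$ if $P$ is not stationary.

\begin{theorem}\label{THM-0}
Assume $(H.1)$ and $(H.2)$ with $\alpha=0$.

$(i)$ If $h(P)<\infty$, then the density of states
\[
\dos(P)=\lim_{n\to\infty}\bbe_P\,\mu(\omega_1,\dots,\omega_n)
\]
exists in $\scrp(\C)$. It has no atoms and satisfies the Thouless formula
\[
\dos(P)=\frac1{2\pi}\Delta\gamma_P,\qquad
\gamma_P(z)=\lim_{\ell\to\infty}\frac1\ell\,\bbe_P\log\|T(\omega_1,\dots,\omega_\ell;z)\|.
\]

$(ii)$ $\{\mu_n\}$ satisfies the $LDP(n,I_0)$ on $\scrp(\C)$, where
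\[
I_0(\mu)=\inf\{h(P):\ h(P)<\infty,\ \dos(P)=\mu\}.
\]
The function $I_0$ is convex and vanishes only at $\mu_*=\dos(\nu^{\otimes\N})$.
\end{theorem}

The function $I_0$ depends only on $\nu$. For $\vp\in C_c(\C)$ and $0<t\leq1$, put
\[
\Lambda(\vp)=\sup_\mu\{\mu(\vp)-I_0(\mu)\},\qquad\vp_t(z)=\vp(t^\alpha z).
\]

\begin{theorem}\label{THM-A}
Assume $(H.1)$ and $(H.2)$ with any $\alpha\geq0$. Then $\{\mu_n\}$ satisfies the $LDP(n,I_\alpha)$ on $\scrp(\C)$, where
\begin{align}\label{Ia}
I_\alpha(\mu)=\sup_{\vp\in C_c(\C)}\Big\{\mu(\vp)-\int_0^1\Lambda(\vp_t)\,dt\Big\}.
\end{align}
The only zero of $I_\alpha$ is the measure $\vp\mapsto\int_0^1\mu_*(\vp_t)\,dt$.
\end{theorem}

Both theorems follow from the next one. Let $Y_i=n^{-\alpha}X_i=(i/n)^\alpha\xi_i$ and
\[
\mu_{n,\ell}=\frac1n\sum_{i=0}^{n-\ell}\rho(Y_{i+1},\dots,Y_{i+\ell}).
\]

\begin{theorem}\label{THM-LOC}
Assume $(H.1)$ and $(H.2)$. For every $\vp\in C_c^\infty(\C)$ and $\delta>0$,
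\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\frac1n\log\bbp\big(|\mu_n(\vp)-\mu_{n,\ell}(\vp)|>\delta\big)=-\infty.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{THM-LOC}}

For an interval $J\subset(0,n]$ write $T_J(z)=T((Y_i)_{i\in J};z)$ and $w(J)=\sum_{i\in J}w(Y_i)$. We have $w(Y_i)\leq w(\xi_i)+2\alpha\log(n/i)$ and $\sum_{i\leq n}\log(n/i)\leq n$. By $(H.1)$ and H\"older's inequality, $\bbe\exp(\beta_0w(\xi_i)/3)$ is bounded. Hence for every $M>0$ there is $A_0=A_0(M)\geq1$ such that
\begin{align}\label{weight}
\bbp\big(w((0,n])>A_0n\big)\leq e^{-Mn},\qquad n\geq1.
\end{align}

Put $p=N^2$. Regarding $N\times N$ matrices as vectors in $\C^p$, we can form the determinant of $p$ of them. The next lemma bounds this determinant from below in terms of the ends of the words alone. It is the only place where $(H.2)$ is used, and it is proved in the Appendix.

\begin{lemma}\label{LEM-K}
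There are an integer $B$ and a continuous function $\kappa\geq0$ of $p$ pairs $(\y_l,\y_l')\in\bar L^B\times\bar L^B$, $1\leq l\leq p$, with the following properties.
\begin{enumerate}
\item[(a)] Let $\x_1,\dots,\x_p$ be words of a common length at least $2B$, where $\x_l$ begins with $\y_l$ and ends with $\y_l'$. Then
\[
\kappa\leq C\,\max_l\|D(\x_l;\cdot)\|_c^{\,C}\;\big\|\det\big(T(\x_1;\cdot),\dots,T(\x_p;\cdot)\big)\big\|_c .
\]
\item[(b)] Let $\sigma,\sigma'>0$ and let $\xi$ have law $\nu$. Suppose all letters are independent, those of the $\y_l$ being distributed as $\sigma\xi$ and those of the $\y_l'$ as $\sigma'\xi$. Then $\kappa>0$ almost surely.
\end{enumerate}
\end{lemma}

The central estimate is the following. It is essential that $C_1$ does not depend on $M$, and that $v$ and $g$ may depend on $z$ arbitrarily.

\begin{lemma}\label{LEM-W}
Let $\ve,\theta\in(0,1)$ and $A\geq1$. There is $C_1\geq1$ such that, for every $M>0$, the following holds for all sufficiently large $K$. Let $W\subset[\ve n,n]$ be any interval with $|W|=K$. Let $v(z)$ and $g(z)$ be any nonrandom measurable unit row and column vectors, and put
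\[
Z=\{z\in\D:\ |v(z)T_W(z)g(z)|\leq e^{-C_1K}\}.
\]
Then
\[
\bbp\big(w(W)\leq AK,\ \m(Z)\geq\theta\big)\leq e^{-MK}.
\]
\end{lemma}

{\it Proof.} Denote the event by $\scrb$. For $1\leq j\leq\lfloor K/(2B)\rfloor$, the $j$-th {\it layer} consists of the $j$-th group of $B$ rows from the left end of $W$ and the $j$-th group of $B$ rows from its right end. Evaluate $\kappa$ on $p$ independent copies of one layer, and let $q_K$ be the supremum of $\bbp(\kappa\leq e^{-K})$ over all $n$, $W$ and $j$. Then
\begin{align}\label{qK}
q_K\to0\qquad\text{as }K\to\infty.
\end{align}
Indeed, take any sequence of choices with $K\to\infty$. Along a subsequence, the positions of the two groups, divided by $n$, converge to some $t,t'\in[\ve,1]$. By $(H.1)$ the copies converge in law to the words of Lemma \ref{LEM-K}(b), with $\sigma=t^\alpha$ and $\sigma'=t'^\alpha$. So $\kappa$ converges in law to a strictly positive variable, which gives \eqref{qK}.

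Fix $j$ and the values of the first $j-1$ layers. Let $S$ be the set of values of the $j$-th layer for which $\scrb$ has positive conditional probability given the first $j$ layers. Let $\pi$ be the probability of $S$. We claim that, for a suitable $C_1$,
\begin{align}\label{branch}
\pi\leq\theta^{-1}(2q_K)^{1/p}.
\end{align}

Assume $\pi>0$. Generate a configuration on $W$ as follows. Keep the first $j-1$ layers. Draw the $j$-th layer from its law conditioned on $S$. Then draw the remaining rows from their conditional law given these layers and $\scrb$. Do this $p$ times independently. The resulting words $\x_1,\dots,\x_p$ lie in $\scrb$, and the associated sets $Z_1,\dots,Z_p$ are i.i.d. By Jensen's inequality,
\[
\bbe\,\m(Z_1\cap\dots\cap Z_p)=\int\bbp(z\in Z_1)^p\,d\m(z)\geq\theta^p .
\]
Therefore, with probability at least $\theta^p/2$,
\begin{align}\label{overlap}
\m(Z_1\cap\dots\cap Z_p)\geq\theta^p/2 .
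\end{align}

Suppose that \eqref{overlap} holds. Below, $C'$ denotes constants that may depend on $A$ and $\theta$, but not on $C_1$. The polynomial
\[
F(z)=\det\big(T(\x_1;z),\dots,T(\x_p;z)\big)
\]
has degree at most $pK$. At a point of $\bigcap_lZ_l$, the functional $U\mapsto v(z)Ug(z)$ has norm one and has modulus at most $e^{-C_1K}$ on each of the $p$ matrices. These matrices have norm at most $e^{CAK}$. Completing the functional to an orthonormal basis gives $|F(z)|\leq e^{(C'-C_1)K}$. By \eqref{remez}, also $\|F\|_c\leq e^{(C'-C_1)K}$.

Remove the first $j-1$ layers from $\x_l$, and call the remaining word $\x_l^\circ$. Then $T(\x_l)=T_-T(\x_l^\circ)T_+$, where $T_\pm$ do not depend on $l$. Consequently
\[
F=(\det T_-\det T_+)^N\det\big(T(\x_1^\circ),\dots,T(\x_p^\circ)\big).
\]
By Lemma \ref{LEM-T}(b), the first factor is a constant of modulus at least $e^{-CAK}$. Cauchy's estimate on the unit circle gives $\|D(\x_l^\circ;\cdot)\|_c\leq e^{CAK}$. Lemma \ref{LEM-K}(a), applied to the $\x_l^\circ$, now shows that the $p$ copies of the $j$-th layer satisfy $\kappa\leq e^{(C'-C_1)K}$. Choose $C_1=C'+1$.

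We have shown that $p$ independent copies of the layer, conditioned to lie in $S$, satisfy $\kappa\leq e^{-K}$ with probability at least $\theta^p/2$. Thus $\pi^p\theta^p/2\leq q_K$, which is \eqref{branch}.

Almost surely on $\scrb$, every layer lies in the set $S$ determined by the preceding layers. Since the layers are independent,
\[
\bbp(\scrb)\leq\big(\theta^{-1}(2q_K)^{1/p}\big)^{\lfloor K/(2B)\rfloor},
\]
and \eqref{qK} completes the proof.\qed

{\it Proof of Theorem \ref{THM-LOC}.} We may assume that $|\vp|\leq1$ and that $\vp$ is supported in $\D$. Put $\Phi(U)=\frac1{2\pi}\int\Delta\vp\,\log\|U\|\,d^2z$, so that $|\Phi(U)|\leq\deg U$. With $D_n=e^tT_{(0,n]}e$ we have $\Phi(D_n)=n\mu_n(\vp)$.

Fix $M>0$ and $\ve\in(0,1/4)$. Take $A_0$ from \eqref{weight}, set $A=A_0/\ve$ and $\theta=(\ve/A)^2$, and take $C_1$ from Lemma \ref{LEM-W}. The constants $C$ below do not depend on $M$ or $\ve$. Assume $\ve n\geq\ell$.

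Call an interval $(x,y]$ {\it tame} if $w((x,y'])\leq A(y'-x)$ for all $x<y'\leq y$. A {\it chain} is a sequence of integers $\ve n\leq x_1<\dots<x_k\leq(1-\ve)n$ with gaps at least $\ell$. Given a chain, put $x_{k+1}=n$ and
\[
J_j=(x_j,x_{j+1}],\qquad v_j=e^tT_{(0,x_j]},\qquad
U_j=\begin{cases}T_{J_j},&j<k,\\T_{J_k}e,&j=k.\end{cases}
\]
Telescoping gives
\begin{align}\label{tele}
\log|D_n|=\log\|v_1\|+\sum_{j=1}^k\log\|U_j\|-\sum_{j=1}^kf_j,
\end{align}
where
\[
f_j=\log\frac{\|v_j\|\,\|U_j\|}{\|v_jU_j\|}\geq0.
\]

{\it Step 1.} We show that, for $\ell$ large, outside an event of probability $2e^{-Mn}$ we have $w((0,n])\leq A_0n$ and
\begin{align}\label{defect}
\sum_j\int f_j\,d\m\leq C\ve n\quad\text{for every chain whose intervals $J_j$ are tame.}
\end{align}

First fix a nonrandom chain. Let $W_j$ consist of the first
\[
K_j=\lfloor\ve|J_j|/(C_1+A)\rfloor
\]
sites of $J_j$. Write $U_j=T_{W_j}U_j'$, and let $g_j(z)$ be the first column of maximal norm of $U_j'(z)$, normalized. Put
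\[
Z_j=\{z\in\D:\ |v_jT_{W_j}g_j|\leq e^{-C_1K_j}\|v_j\|\}.
\]
Call $J_j$ {\it exceptional} if $w(W_j)\leq AK_j$ and $\m(Z_j)\geq\theta$. This event depends only on the rows up to $x_{j+1}$. The vectors $v_j$ and $g_j$ do not involve the rows in $W_j$. So, for any given $M'$ and all large $\ell$, Lemma \ref{LEM-W} bounds the conditional probability that $J_j$ is exceptional, given the rows up to $x_j$, by $e^{-M'|J_j|}$.

There are at most $4^n$ ways to choose a chain and a subfamily of its intervals. Hence the probability that some chain has exceptional intervals of total length at least $\ve n/A$ is at most $4^ne^{-M'\ve n/A}$. Choose $M'$ so that this is at most $e^{-Mn}$. Exclude this event and the one in \eqref{weight}.

Now take a chain with tame intervals. Since $\|v_jU_j\|\geq N^{-1/2}|v_jT_{W_j}g_j|\,\|U_j'\|$, on $\D\setminus Z_j$ we have
\[
f_j\leq C_1K_j+\log\|T_{W_j}\|+\log N\leq C\ve|J_j|.
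\]
For $j<k$ we also have $f_j\leq\log(\|T_{J_j}\|\|T_{J_j}^{-1}\|)\leq CA|J_j|$ on all of $\D$. Separating the exceptional intervals from the others,
\[
\sum_{j<k}\int_{Z_j}f_j\,d\m\leq CA\cdot\ve n/A+CA\theta n\leq C\ve n.
\]
The last interval has length at least $\ve n$, so it is not exceptional, and $\m(Z_k)<\theta$. Since $f_k\leq CA_0n-\log|D_n|$, estimate \eqref{cartan} gives
\[
\int_{Z_k}f_k\,d\m\leq CA_0\theta n+C\theta^{1/2}n\leq C\ve n.
\]
This proves \eqref{defect}.

{\it Step 2.} We work outside the event excluded in Step 1. Call $x\in[0,n)$ {\it regular} if $\ve n\leq x\leq(1-\ve)n$ and $(x,n]$ is tame. We count the other points by the usual covering argument for the maximal function. Take the least $x$ for which $(x,n]$ is not tame, choose $y$ with $w((x,y])>A(y-x)$, discard $[x,y)$, and continue from $y$. This discards at most $A_0n/A=\ve n$ points. So at most $3\ve n+1\leq4\ve n$ points are not regular.

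For a residue class $c$ modulo $\ell$, let $b_c$ be the number of its points in $[0,n)$ that are not regular, and put
\[
S_c=\sum_{0\leq x\leq n-\ell,\ x\equiv c}\Phi(T_{(x,x+\ell]}).
\]
The regular points of the class, if there are any, form a chain with tame intervals. At least $n/\ell-2-2b_c$ of the $J_j$ with $j<k$ have length exactly $\ell$, and each of them occurs in $S_c$. The remaining polynomials among $v_1,U_1,\dots,U_k$ have total degree at most $2\ell(b_c+1)$. The same bound holds for the remaining terms of $S_c$. By \eqref{tele} and \eqref{defect},
\[
|\Phi(D_n)-S_c|\leq C_\vp\,\ve n+4\ell(b_c+1).
\]
If the class has no regular point, this is trivial, since then $\ell(b_c+1)\geq n$.

Finally, $\frac1\ell\sum_cS_c=n\mu_{n,\ell}(\vp)$ and $\sum_cb_c\leq4\ve n$. Averaging over $c$ gives
\[
|\mu_n(\vp)-\mu_{n,\ell}(\vp)|\leq(C_\vp+16)\ve+4\ell/n
\]
with probability at least $1-2e^{-Mn}$. As $\ve$ and $M$ are arbitrary, the theorem follows.\qed

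\subsection{Proofs of Theorems \ref{THM-0} and \ref{THM-A}}

From here on we follow the idea of \cite{Z15}, and contract an LDP for the rows. We first work in the compact space $\scrm$ of measures on $\C$ of mass at most one, with the vague topology. It is metrized by
\[
\dist(\mu,\mu')=\sum_{j\geq1}2^{-j}|\mu(\vp^{(j)})-\mu'(\vp^{(j)})|,
\]
where the $\vp^{(j)}\in C_c^\infty(\C)$ are dense in the unit ball of $C_0(\C)$.

Random measures $\mu_n^{(k)}$ are {\it exponentially good approximations} of $\mu_n$ if, for all $\delta>0$,
\[
\lim_k\limsup_n\frac1n\log\bbp\big(\dist(\mu_n,\mu_n^{(k)})>\delta\big)=-\infty.
\]
By Theorem \ref{THM-LOC}, the $\mu_{n,\ell}$ are such approximations. We use three standard facts.
\begin{enumerate}
\item[(F1)] If the $\omega_i$ are i.i.d.\ with law $\nu$, then $R_n=\frac1n\sum_{i=0}^{n-1}\delta_{(\omega_{i+1},\omega_{i+2},\dots)}$ satisfies the $LDP(n,h)$ on $\scrp(L^\N)$ (Donsker and Varadhan; see \cite[Section 6.5.3]{DZ98}).
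\item[(F2)] Suppose that continuous maps $\Psi_\ell$ converge to $\Psi$ uniformly on each level set of $h$, and that the $\Psi_\ell(R_n)$ are exponentially good approximations of $\mu_n$. Then $\mu_n$ satisfies the LDP with rate function $\inf\{h(P):\Psi(P)=\mu\}$ \cite[Theorem 4.2.23]{DZ98}.
\item[(F3)] If exponentially good approximations $\mu_n^{(k)}$ satisfy the $LDP(n,I^{(k)})$ on a compact metric space, then $\mu_n$ satisfies the LDP with rate function
\[
I(\mu)=\sup_{\delta>0}\liminf_k\inf_{\dist(\mu',\mu)<\delta}I^{(k)}(\mu')
\]
\cite[Theorem 4.2.16]{DZ98}.
\end{enumerate}

{\it Step 1: i.i.d.\ rows.} Let $\alpha=0$ and $X_i=\omega_i$, with the $\omega_i$ as in (F1). The map $\Psi_\ell(P)=\bbe_P\,\rho(\omega_1,\dots,\omega_\ell)$ is continuous and affine, and $\dist(\Psi_\ell(R_n),\mu_{n,\ell})\leq\ell/n$.

Let $h(P)\leq c$. For an event $\Gamma$ depending on the first $n$ rows, the entropy inequality gives
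\[
P(\Gamma)\leq\frac{cn+\log2}{\log(1/\bbp(\Gamma))}.
\]
Apply it to $\Gamma=\{\dist(\mu_n,\mu_{n,\ell})>\delta\}$. By Theorem \ref{THM-LOC} and stationarity,
\[
\lim_{\ell\to\infty}\ \sup_{h(P)\leq c}\ \limsup_{n\to\infty}\dist\big(\bbe_P\mu_n,\Psi_\ell(P)\big)=0.
\]
Hence $\dos(P)$ exists in $\scrm$, and $\Psi_\ell\to\dos$ uniformly on $\{h\leq c\}$. Now (F1) and (F2) give the $LDP(n,I_0)$ on $\scrm$. Since $h$ is convex and $\dos$ is affine, $I_0$ is convex. The infimum defining $I_0$ is attained when finite, and $h$ vanishes only at $\nu^{\otimes\N}$. So $\mu_*$ is the only zero of $I_0$.

If $h(P)<\infty$, then $H(P_1|\nu)<\infty$. As $w$ has an exponential moment under $\nu$, it follows that $\bbe_Pw(\omega_1)<\infty$. By Lemma \ref{LEM-T}(b), the functions $\frac1\ell\bbe_P\log\|T(\omega_1,\dots,\omega_\ell;z)\|$ are uniformly bounded on each disc. They converge pointwise by subadditivity, and their Laplacians are $2\pi\Psi_\ell(P)$. This proves the Thouless formula. Since $\gamma_P$ is locally bounded, $\dos(P)$ has no atoms.

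{\it Step 2: the general case.} By Skorokhod's theorem we may construct independent pairs $(\xi_i,\omega_i)$ such that $\omega_i$ has law $\nu$ and $\xi_i-\omega_i\to0$ in probability. For $k\geq1$, split $(0,n]$ into the intervals $B_j=((j-1)n/k,\,jn/k]$, and define
\[
\mu_n^{(k)}(\vp)=\frac1k\sum_{j=1}^k\mu\big((\omega_i)_{i\in B_j}\big)(\vp_{j/k}).
\]
We claim that these are exponentially good approximations of $\mu_n$. Fix $\vp\in C_c^\infty(\C)$ and $k$. Put $\rho_i=\rho(\omega_i,\dots,\omega_{i+\ell-1})$, and $t_i=j/k$ for $i\in B_j$. Apply Theorem \ref{THM-LOC} to $\mu_n$ and to each of the $k$ blocks, with $\ell$ large. Up to an error $O(k\ell/n)$, it remains to compare the first and the last of the sums
\[
\frac1n\sum_i\rho(Y_i,\dots,Y_{i+\ell-1})(\vp),\qquad
\frac1n\sum_i\rho_i(\vp_{i/n}),\qquad
\frac1n\sum_i\rho_i(\vp_{t_i}),
\]
taken over $1\leq i\leq n-\ell+1$.

The termwise differences of the first two sums are bounded. By \eqref{scale} and the continuity of $\rho$, they tend to zero in probability as $i\to\infty$, uniformly in $n$. They are independent along each residue class modulo $\ell$. Chernoff's bound shows that, for fixed $\ell$, the two sums differ by more than $\delta$ with superexponentially small probability. Next, $t\mapsto\vp_t$ is bounded and continuous on $(0,1]$ in the supremum norm. So the last two sums differ by at most $\ve_k+o(1)$ as $n\to\infty$, where $\ve_k\to0$ does not depend on $\ell$. This proves the claim.

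By Step 1, independence of the blocks and the contraction principle, $\mu_n^{(k)}$ satisfies an LDP with a convex rate function $I^{(k)}$. By (F3), $\mu_n$ satisfies an $LDP(n,I)$ on $\scrm$. Fact (F3) applies along every subsequence of $k$, and the rate function is unique. So $\liminf$ may be replaced by $\limsup$ in the formula for $I$, which shows that $I$ is convex. Varadhan's lemma, the exponential approximation and the boundedness of $\vp\in C_c(\C)$ give
\begin{align*}
\sup_\mu\{\mu(\vp)-I(\mu)\}&=\lim_n\frac1n\log\bbe\, e^{n\mu_n(\vp)}\\
&=\lim_k\frac1k\sum_{j=1}^k\Lambda(\vp_{j/k})=\int_0^1\Lambda(\vp_t)\,dt.
\end{align*}
Convex duality now gives \eqref{Ia}. For $\alpha=0$ it gives $I=I_0$.

Since $I_0$ has compact level sets and the unique zero $\mu_*$, we have $\Lambda(\delta\vp)/\delta\to\mu_*(\vp)$ as $\delta\downarrow0$. If $I(\mu)=0$, then \eqref{Ia} and dominated convergence give $\mu(\vp)\leq\int_0^1\mu_*(\vp_t)dt$. Replacing $\vp$ by $-\vp$ gives equality.

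{\it Step 3: tightness.} By Weyl's majorant theorem and Hadamard's inequality,
\begin{align*}
\sum_j\log(1+|\lambda_j|^2)&\leq\log\det(1+n^{-2\alpha}Q_nQ_n^*)\\
&\leq\sum_i\log(1+\|Y_i\|^2)\leq2w((0,n]).
\end{align*}
By \eqref{weight}, with probability at least $1-e^{-Mn}$ the measure $\mu_n$ lies in the compact set
\[
\Big\{\mu\in\scrp(\C):\ \int\log(1+|z|^2)\,d\mu\leq2A_0(M)\Big\}.
\]
The lower bound of the LDP gives $I\geq M$ outside this set. Thus $I=\infty$ outside $\scrp(\C)$. In particular, $\dos(P)$ is a probability measure when $h(P)<\infty$. The vague and weak topologies agree on $\scrp(\C)$, so the LDP holds on $\scrp(\C)$. Both theorems are proved.\qed

\subsection{Applications}

Although $(H.2)$ contains no quantitative regularity, it prevents the eigenvalues from clustering at any exponential cost.

\begin{corollary}\label{COR}
Assume $(H.1)$ and $(H.2)$ with $\alpha=0$. For all $z_0\in\C$ and $\delta>0$,
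\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac1n\log\bbp\big(\mu_n(\{|z-z_0|\leq\eta\})\geq\delta\big)=-\infty.
\]
\end{corollary}

{\it Proof.} The corresponding sets of measures are closed, and they decrease to $\{\mu:\mu(\{z_0\})\geq\delta\}$. On this set $I_0=\infty$, by Theorem \ref{THM-0}$(i)$. As $I_0$ has compact level sets, its infima over these sets tend to infinity.\qed

{\it Anderson and Hatano--Nelson models.} Let the off-diagonal entries be nonzero constants. Let the complex potential be i.i.d.\ and atomless, with a moment of some positive order. Then Theorem \ref{THM-0} applies, also when the law is singular or heavy tailed.

\medskip
{\it Random phase hopping model.} The rows are $(e^{i\phi_j},0,1)$ with i.i.d.\ phases. Condition $(H.2)(i)$ holds whenever the law of the phase has no atoms.

\medskip
{\it Band matrices.} Condition $(H.2)(ii)$ covers band matrices of any fixed width with i.i.d.\ real or complex Gaussian entries. With $\scrk=\{0\}$ it covers any banded Toeplitz matrix with nonzero outer diagonals, plus a random potential as above.

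\medskip
{\it Non-Hermitian $\beta$-ensemble.} In the general ensemble of \cite{AMPT26} all entries are independent. The diagonal is complex Gaussian, and the $j$-th off-diagonal entries have modulus $\chi_{\beta j/2}$ and uniform phase. After reversing the order of the basis, $(H.1)$ holds with $\alpha=1/2$ and $\beta_0<\beta/2$. The law $\nu$ is that of $\sqrt{\beta/2}\,(e^{i\phi},0,e^{i\phi'})$ with independent uniform phases. So Theorem \ref{THM-A} gives an LDP with speed $n$ for every $\beta>0$.

\section{Entries with atoms}\label{ATOM}

In the Feinberg--Zee model \cite{FZ99} the rows are $(\sigma_i,0,1)$, where the $\sigma_i$ are independent uniform signs. It satisfies $(H.1)$ with $\alpha=0$, as well as the assumptions of the LDP for traces in \cite{Z15}.

\begin{theorem}\label{THM-FZ}
For the Feinberg--Zee model there is no function $I$ for which $\{\mu_n\}$ satisfies the large deviation upper and lower bounds on $\scrp(\C)$ with speed $n$.
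\end{theorem}

{\it Proof.} We first construct nilpotent realizations of size $2^k-1$. (For related dyadic structure in this model, see \cite{CCL11}.) Let $c=(c_1,\dots,c_{m-1})$ be the subdiagonal of a realization of size $m$. Let $D_m$ be its characteristic polynomial, and $D_{m-1}$ that of its leading block of size $m-1$. Consider the subdiagonal
\[
(c_1,\dots,c_{m-1},1,-1,c_{m-1},\dots,c_1).
\]
Reversal preserves characteristic polynomials. Expanding along the middle row, we find that the new characteristic polynomial is
\[
zD_m^2-D_{m-1}D_m+D_mD_{m-1}=zD_m^2 .
\]
Starting from $D_1=z$, we obtain
\begin{align}\label{nil}
\bbp(\mu_n=\delta_0)\geq2^{-n},\qquad n=2^k-1.
\end{align}

If $n$ is even, then $|\det Q_n|=1$ and all eigenvalues have modulus at most $2$. So at most half of them lie in $\{|z|<1/2\}$. The open neighbourhood $\{\mu:\mu(\{|z|<1/2\})>1/2\}$ of $\delta_0$ therefore has probability zero for all even $n$. The lower bound forces $I(\delta_0)=\infty$. The upper bound for the closed set $\{\delta_0\}$, together with \eqref{nil}, forces $I(\delta_0)\leq\log2$.\qed

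By \eqref{nil}, the conclusion of Corollary \ref{COR} also fails for this model.

\section{Discussions}\label{DIS}

1. Theorem \ref{THM-A} concerns growing rows whose rescaled limit is random, which corresponds to $\ve=0$ in Assumption $(H.2)$ of \cite{Z15}. It does not cover a deterministic limit, as in the $\beta$-Hermite ensemble, where the natural speed is larger than $n$.

\medskip
2. We have treated open boundary conditions only. Corner entries can change the limiting spectrum of a non-Hermitian matrix (see the discussion in \cite{GK05}), so periodic boundary conditions need a separate analysis.

\medskip
3. For $r+s>2$ we do not know whether the absence of atoms alone implies an LDP. For laws with atoms, it would be interesting to decide when the LDP holds, and to describe the rate functions along subsequences when it does not.

\section{Appendix}

{\it Proof of Lemma \ref{LEM-T}.} We use an exterior power of the companion matrix, and then pass to a minimal realization in the sense of linear systems theory.

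Let $f_0,\dots,f_{r+s}$ be a basis of $\C^{r+s+1}$. For a row $y$ put $\wh y=\sum_ky_kf_{k+r}$. Regard the elements $\eta$ of $\bigwedge^r\operatorname{span}(f_0,\dots,f_{r+s-1})$ as row vectors in the standard basis, whose first element is $e^t=f_0\wedge\dots\wedge f_{r-1}$. Write
\[
\eta\wedge\wh y=f_0\wedge\eta'+\eta'',
\]
where $\eta'$ and $\eta''$ do not involve $f_0$. Define $\eta G(y)$ by lowering all indices in $\eta'$ by one. Then $G$ is linear and $T(x;z)=G(z\iota-x)$. For $r=s=1$ this is the matrix in (d).

Let $y_i=z\iota-x_i$, let $(g_j)_{j\in\mathbb Z}$ be linearly independent, and put $V_i=\sum_jy_{i,j}\,g_{i+j}$. Then $D(\x;z)$ is the coefficient of $g_{1-r}\wedge\dots\wedge g_k$ in
\[
g_{1-r}\wedge\dots\wedge g_0\wedge V_1\wedge\dots\wedge V_k .
\]
No factor after $V_i$ involves $g_{i-r}$. So after multiplying by $V_i$ we need only keep the terms containing $g_{i-r}$. With $g_{i-r+j}$ identified with $f_j$, this operation is $G(y_i)$. Hence $D=e^tTe$.

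Since $\wh\iota=f_r$, we have $e^tE=e^t$. Every other basis element contains some $f_j$ with $r\leq j<r+s$. Each application of $E$ either kills the element or lowers this index, and it kills the element when the index is $r$. Hence $E^s=ee^t$, and $Ee=E^sEe=e$. This proves (a).

If $y_{-r}\neq0$, replacing $f_0$ by $f_0-\wh y/y_{-r}$ in $\eta$ does not change $\eta\wedge\wh y$. Therefore $G(y)=(-1)^ry_{-r}\bigwedge^r\Pi(y)$, where $\Pi(y)$ is the companion matrix
\[
f_0\mapsto-y_{-r}^{-1}\sum_{j=1}^{r+s}y_{j-r}f_{j-1},\qquad f_j\mapsto f_{j-1}\quad(1\leq j<r+s).
\]
Its determinant is $\pm y_s/y_{-r}$. So the entries of $T(x;z)^{\pm1}$ are polynomials in $z$, $x$, $x_{-r}^{-1}$ and $x_s^{-1}$, which gives the bounds in (b). The polynomial $\det T(x;\cdot)$ has no zeros, so it is constant.

To obtain (c), let $\scra$ act on column vectors, and pass to
\[
\scra e\,\big/\,\{u\in\scra e:\ e^t\scra u=0\}.
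\]
The vector $e$, the functional $e^t$ and the action of $\scra$ descend to this space, and (c) holds there by construction. Choose a basis consisting of $e$ and a basis of $\ker e^t$. Then (a) is preserved. So is (b), because $T^{-1}\in\scra$ by the Cayley--Hamilton theorem, and the passage to the quotient is a fixed linear map on $\scra$. In case (d) the space does not change.\qed

{\it Proof of Lemma \ref{LEM-K}.} We work with formal power series in $\zeta=1/z$. A vector or linear functional over $\C[[\zeta]]$ is {\it primitive} if it is nonzero modulo $\zeta$. It has {\it order} $j$ if it is $\zeta^j$ times a primitive one. For a word $\x$ of length $k$, put
\[
\wh T(\x)=\zeta^kT(\x;1/\zeta)=\prod_{i=1}^k\big(E-\zeta G(x_i)\big),\qquad\tau(\x)=e^t\wh T(\x)e.
\]
The polynomial $\tau(\x)$ has constant term $1$, and its coefficients are those of $D(\x;\cdot)$. Define
\[
u(\x)=\wh T(\x)e/\tau(\x),\qquad v(\x)=e^t\wh T(\x)/\tau(\x).
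\]

{\it Step 1.} There is $k_0$ with the following property. If $\x$ consists of $k\geq k_0$ i.i.d.\ letters of law $\nu$, and $\psi$ is a nonrandom primitive functional, then almost surely
\begin{align}\label{star}
\psi(u(\x))\not\equiv0\pmod{\zeta^{k_0}}.
\end{align}
The same holds for $v(\x)$.

In case $(H.2)(i)$ take $k_0=4$ and write $x_i=(a_i,d_i,b_i)$. Almost surely $a_ib_i\neq0$. We have $u=(1,u_2)^t$ and $v=(1,v_2)$, and Lemma \ref{LEM-T}(d) gives, modulo $\zeta^4$,
\begin{align*}
u_2&\equiv\zeta a_1\big(1+\zeta d_1+\zeta^2(d_1^2+b_1a_2)\big),\\
v_2&\equiv-\zeta b_k\big(1+\zeta d_k+\zeta^2(d_k^2+a_kb_{k-1})\big).
\end{align*}
If $\psi_1+\psi_2u_2\equiv0$ modulo $\zeta^4$, then $\zeta$ divides $\psi_1$. So $\psi_2$ is invertible, and $u_2$ is prescribed modulo $\zeta^4$. Given $x_2$, this prescribes $a_1$, then $d_1$, then $b_1$. Since $\nu$ has no atoms, this has probability zero. The argument for $v$ is the same.

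In case $(H.2)(ii)$, use Lemma \ref{LEM-T}(a) and (c) to choose $N_0$ such that the vectors $\Omega e$ span $\C^N$ and the vectors $e^t\Omega$ span its dual. Here $\Omega$ runs over the products of exactly $N_0$ factors from $\{E\}\cup G(L)$; shorter products can be padded with $E$. Take $k_0=2(N_0+s)+1$.

Suppose that \eqref{star} fails with positive probability. The coefficients of $\psi(\wh T(\x)e)$ are polynomials on $L^k$. By $(H.2)(ii)$ and Fubini's theorem, the zero set of a nonzero polynomial on $L^k$ is $\nu^{\otimes k}$-null. Therefore
\[
\psi(\wh T(\x)e)\equiv0\pmod{\zeta^{k_0}}\qquad\text{for all }\x\in L^k .
\]
This relation is linear in each factor. It remains true if each factor is replaced by a $\C[\zeta]$-linear combination of the matrices $\wh T(x)$, $x\in L$. Such combinations include
\[
\zeta E=\wh T(x)-\wh T(x+\iota),\qquad\zeta^2E,\qquad\zeta^2G(x)=\zeta E-\zeta\wh T(x).
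\]
We may thus replace the first $N_0+s$ factors by $\zeta^{k_0-1}\Omega E^s$. If $\x'$ is the rest of the word, then $E^s\wh T(\x')e=\tau(\x')e$. It follows that $\psi(\Omega e)\equiv0$ modulo $\zeta$ for all $\Omega$, which contradicts primitivity. For $v$, replace the last factors instead.

Multiplying all letters by $\sigma>0$ amounts to substituting $\sigma\zeta$ for $\zeta$. So \eqref{star} and its analogue for $v$ also hold for letters distributed as $\sigma\xi$.

{\it Step 2.} Put $k_1=2pk_0$ and $B=sk_1$. Let $\Theta_l$ be the rank one matrix $u(\y_l)v(\y_l')$. Define $\kappa$ as the largest modulus of the coefficients of $1,\zeta,\dots,\zeta^{k_1-1}$ in $\det(\Theta_1,\dots,\Theta_p)$. These coefficients are polynomials in the letters, so $\kappa$ is continuous.

We prove (b). A primitive functional on matrices has the form $\psi(uv)=\sum_j\psi_j(u)v_j$, with at least one $\psi_j$ primitive. By Step 1, the vector $(\psi_j(u(\y_l)))_j$ almost surely has order less than $k_0$. Condition on $\y_l$ and apply Step 1 to $v(\y_l')$. We find that $\psi(\Theta_l)$ almost surely has order less than $2k_0$.

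Suppose that $l\leq p$ and that $\Theta_1\wedge\dots\wedge\Theta_{l-1}$ has order $j$. Then some coordinate of the map $\Theta\mapsto\Theta_1\wedge\dots\wedge\Theta_{l-1}\wedge\Theta$ is a functional of order $j$. By independence, $\Theta_1\wedge\dots\wedge\Theta_l$ almost surely has order less than $j+2k_0$. After $p$ steps, the determinant has order less than $k_1$. That is, $\kappa>0$.

{\it Step 3.} We prove (a). A product of $s$ factors $\wh T(x)$ equals $ee^t$ modulo $\zeta$, so its second exterior power is divisible by $\zeta$. Hence, for a word $\y$ of length $B=sk_1$, all $2\times2$ minors of $\wh T(\y)$ are divisible by $\zeta^{k_1}$. This gives
\[
\wh T(\y)\equiv\tau(\y)u(\y)v(\y)\pmod{\zeta^{k_1}}.
\]
Apply this at both ends of $\x_l$. Modulo $\zeta^{k_1}$, the matrix $\wh T(\x_l)$ is then a scalar multiple of $\Theta_l$. The $(1,1)$ entry shows that the scalar is $\tau(\x_l)$. Therefore
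\[
\det(\Theta_1,\dots,\Theta_p)\equiv
\frac{\det\big(\wh T(\x_1),\dots,\wh T(\x_p)\big)}{\tau(\x_1)\cdots\tau(\x_p)}\pmod{\zeta^{k_1}}.
\]
The numerator has the coefficients of $\det(T(\x_1;\cdot),\dots,T(\x_p;\cdot))$, in reverse order. The first $k_1$ coefficients of $1/\tau(\x_l)$ are fixed polynomials in the first $k_1$ coefficients of $\tau(\x_l)$. This proves (a).\qed

\end{document}
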